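# Removing the Ghost Sample from PAC-Bayesian Chains

Claude

*Autonomous unpublished manuscript*

## Abstract

In the PAC-Bayesian chaining bound of Audibert and Bousquet (2007), the ghost sample is used to choose both the priors and the functions that approximate the estimator. We ask how much the second use is worth. For deterministic estimators, we show that any approximation with information $k\ge1$ and squared error $\varepsilon^2$ on the double sample can be replaced by one that never sees the ghost sample, with information $O(k)$ and squared error $O(\varepsilon^2+k/n)$. When the error is measured in a fixed Hilbert norm, the additive term disappears and the ghost sample is worth exactly a factor 2 in squared error. In particular, a deterministic algorithm with small evaluated conditional mutual information is always close to an algorithm with small conditional mutual information. We also show that this last statement fails for randomized estimators.

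**Keywords:** PAC-Bayes theorems, chaining, exchangeable priors, conditional mutual information, broadcasting on trees

## 1. Introduction

Symmetrization lets one analyse a learning algorithm as if a second, ghost sample were available. Any object in the analysis may then depend on the two samples, provided it cannot tell which points were used for training. Audibert and Bousquet (2007) make full use of this freedom. They approximate the estimator by a chain of functions and charge each link a Kullback-Leibler divergence. Both the priors and the approximating functions may be rebuilt for each double sample.

The value of the first freedom is well understood. Priors that see the double sample lead to the conditional mutual information, which can be bounded when the divergence to every fixed prior is infinite. The second freedom also looks substantial. An approximation only has to be accurate on $2n$ points, and nothing requires the approximations chosen for different double samples to fit together.

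Our question is whether they can be made to fit together. Given approximations that depend on the ghost sample, is there a single auxiliary estimator, blind to that sample, with comparable accuracy and information?

For deterministic estimators the answer is yes, with no assumption on the function class and no logarithmic loss. The proof resamples the training set in a way that preserves the given approximation, and repeats this operation along the edges of a tree. For a suitable degree, the leaves forget which points were used for training, yet an average over the leaves still reconstructs the estimator. For randomized estimators the answer is no.

Section 2 sets up the question and reviews related bounds. Section 3 states the results, and Section 4 applies them to evaluated information, chaining and averaging. The main proofs are in the appendices.

## 2. A Survey of Previous Results

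We first introduce a common language for the approximations used in the literature, and then recall what is known about them.

### 2.1 Notation

**Samples.** All spaces are standard Borel. Let $P$ be a distribution on $\mathcal Z$. Let $\mathbf Z$ be an $n\times2$ table of independent draws from $P$, and let $\tau$ be uniform on $\{1,2\}^n$ and independent of $\mathbf Z$. The training sample $S=\mathbf Z_\tau$ consists of the points $Z_i=\mathbf Z_{i,\tau_i}$. The ghost sample $S'$ consists of the remaining points $Z_i'$. The empirical measures of $S$, $S'$ and $\mathbf Z$ are $P_n$, $P_n'$ and $P_{2n}$.

A function of $(S,S')$ is *almost exchangeable* if it is unchanged by each swap of $Z_i$ with $Z_i'$. Such a function depends on $\mathbf Z$ only.

**Estimators.** Let $\mathcal F$ be a class of measurable functions from $\mathcal Z$ to $[0,1]$, typically the losses of a set of predictors. We write $d,d_n,d_n',d_{2n}$ for the $L_2$ pseudo-distances of $P,P_n,P_n',P_{2n}$. A deterministic estimator is an element $\hat f=\hat f_S$ of $\mathcal F$, jointly measurable in the sample and its argument. A randomized estimator is a draw from a distribution $\rho_n$ on $\mathcal F$ that depends on $S$.

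The table of values of $f$ on the double sample is $f|_{\mathbf Z}\in[0,1]^{n\times2}$. Empirical means and distances make sense for any such table.

**Other Notation.** The Kullback-Leibler divergence is $K(\cdot,\cdot)$ and mutual information is $I(\cdot\,;\cdot)$. The letter $C$ stands for universal constants, not always the same.

### 2.2 The Setting for Approximations

**Definition 1** *A* message *is a random variable $V$ defined jointly with $(\mathbf Z,\tau)$. Its* information *is*
$$\mathcal I(V):=I(V;\tau\mid\mathbf Z)=\min_\Pi\ \mathbb E\,K\big(\mathrm{Law}(V\mid\mathbf Z,\tau),\Pi(\mathbf Z)\big).$$
*The message is* ghost-free *if it is conditionally independent of $(\mathbf Z,\tau)$ given $S$.*

A ghost-free message is the output of a randomized algorithm run on $S$. Its information is the conditional mutual information (CMI) of Steinke and Zakynthinou (2020). Since this depends only on the law of $(V,S)$, we also write it $\mathcal I(V;S)$. It equals the expected divergence to the best almost exchangeable prior (see Catoni, 2007, and Grünwald et al., 2021, for these priors and their relation to CMI).

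### 2.3 Previous Bounds

**PAC-Bayesian chaining.** Take nested partitions $(\mathcal A_j)_{j\ge0}$ of $\mathcal F$, starting from the trivial one, and priors $\pi^{(j)}$. Let $p_j(f)$ be a representative of the cell of $f$ in $\mathcal A_j$, and let $[\rho]_j$ be the image of $\rho$ under $p_j$. All these objects may be almost exchangeable functions of the double sample. For $0<\beta\le2/e$, put
$$K_j=K([\rho_n]_j,[\pi^{(j)}]_j)+\log[j(j+1)/\beta],\qquad d_j=d_{2n}(p_j(f),p_{j-1}(f)).$$
Audibert and Bousquet (2007, Theorem 2) bound $\rho_n(P_n'-P_n)(f-p_0(f))$, with probability $1-\beta$, by a quantity whose leading term is
$$\frac C{\sqrt n}\sum_{j\ge1}\sqrt{K_j\,\rho_nd_j^2}.\tag{1}$$
If $f$ is drawn from $\rho_n$, Definition 1 gives
$$\mathcal I\big(p_j(f)|_{\mathbf Z}\big)\le\mathbb E\,K([\rho_n]_j,[\pi^{(j)}]_j)\le\mathbb EK_j.\tag{2}$$
Each level of the chain is thus a message, which in general is not ghost-free. Related chained bounds were obtained by Asadi et al. (2018), Hafez-Kolahi et al. (2020) and Chu and Raginsky (2023).

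**Evaluated information.** The simplest partition that depends on the ghost sample groups the functions that agree on $\mathbf Z$. It leads to $\mathcal I(\hat f|_{\mathbf Z})$, the evaluated CMI of Steinke and Zakynthinou (2020), which has been used to analyse VC classes (Haghifam et al., 2021; Hanneke and Wang, 2026). It is at most the CMI and can be much smaller, as for a threshold whose last digits encode the sample (see Haghifam et al., 2022). In that example rounding removes the difference, but a general class offers no evident way to round.

**Lossy compression.** Sefidgaran et al. (2022) bound the generalization error through the information in a compressed version of the output. Closest to our question, Sefidgaran et al. (2025) use random projection and quantization to build auxiliary models of small CMI, for certain convex problems in which accurate learners have large CMI.

**Summary.** These works derive a bound from an approximation, or construct an approximation using the structure of a model. We know of no earlier result that converts an arbitrary approximation on the double sample into a ghost-free one.

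## 3. Main Results

We begin with a metric that does not depend on the data. The statistic $F$ below may be a parameter vector, or the estimator $\hat f$ seen as an element of $L_2(P)$.

**Theorem 2 (Fixed metric)** *For every $\eta>0$ there is a constant $C_\eta$, depending only on $\eta$, with the following property. Let $F=F(S)$ be a square integrable statistic with values in a separable Hilbert space $H$. Let $k>0$, and let $V$ be a message with $\mathcal I(V)\le k$. Then there is a ghost-free message $G$ with values in $H$ such that*
$$\mathcal I(G)\le C_\eta k\qquad\text{and}\qquad\mathbb E\|F-G\|^2\le(2+\eta)\,\mathbb E\big\|F-\mathbb E[F\mid V,\mathbf Z]\big\|^2.$$
*If $\mathcal I(V)=0$, one can take $G=\mathbb EF$.*

When $V$ is itself an approximation of $F$, the right-hand side is at most $(2+\eta)\mathbb E\|F-V\|^2$.

In the bound (1), accuracy is only required on the double sample. The next result shows that this local accuracy suffices to build a global approximation.

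**Theorem 3 (Empirical metric)** *Let $\hat f$ be a deterministic estimator and let $k\ge1$. Let $\tilde g$ be a message with values in $[0,1]^{n\times2}$ such that*
$$\mathcal I(\tilde g)\le k\qquad\text{and}\qquad\mathbb E\,d_{2n}^2(\hat f,\tilde g)\le\varepsilon^2.$$
*Then there is a ghost-free message $\hat g$ with values in $\mathcal F$ such that*
$$\mathcal I(\hat g)\le Ck\qquad\text{and}\qquad\mathbb E\,d^2(\hat f,\hat g)+\mathbb E\,d_n^2(\hat f,\hat g)\le C\Big(\varepsilon^2+\frac kn\Big).$$
*If $\mathcal I(\tilde g)=0$, one can take $\hat g$ non-random.*

Since $\hat g$ is ghost-free, the sum of the two errors equals $2\,\mathbb E\,d_{2n}^2(\hat f,\hat g)$.

The factor 2, the term $k/n$ and the restriction to deterministic estimators are all necessary.

**Proposition 4** *Let $P$ be uniform on $[0,1]$.*

*(a) There is a statistic $F$ with $\mathbb E\|F-\mathbb E[F\mid\mathbf Z]\|^2=1/2$ such that every ghost-free $G$ satisfies $\mathbb E\|F-G\|^2\ge1-8\,\mathcal I(G)/n$.*

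*(b) For $1\le k\le n$, there is a deterministic estimator with $\mathcal I(\hat f|_{\mathbf Z})\le k$ such that every ghost-free $\hat g$ with $\mathbb E\,d^2(\hat f,\hat g)\le k/(128n)$ has $\mathcal I(\hat g)\ge n/16$.*

*(c) There is a randomized estimator $f$ with $\mathcal I(f|_{\mathbf Z})=0$ such that every ghost-free $\hat g$ with $\mathbb E\,d^2(f,\hat g)\le1/128$ has $\mathcal I(\hat g)\ge n/16$, however it is coupled with $f$.*

**Remark 1** The approximations we construct are randomized, and their construction uses $P$. They are tools of analysis, like distribution-dependent priors. They must follow the given estimator wherever it goes, so knowing a function of small risk does not help to construct them.

**Remark 2** The constants do not depend on $n$, $P$, $\mathcal F$ or the dimension of $H$, but they are large. The proof gives $\log C_\eta=O(\eta^{-1}\log(2/\eta))$ for $\eta\le1$.

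## 4. Discussion

We now return to the bounds of Section 2.3.

### 4.1 Evaluated Information

Taking $\tilde g=\hat f|_{\mathbf Z}$ and $\varepsilon=0$ in Theorem 3 gives the following.

**Corollary 5** *Let $\mathcal F$ consist of $\{0,1\}$-valued functions, and let $\hat f$ be a deterministic estimator with evaluated CMI at most $k$, where $k\ge1$. There is a randomized estimator $\hat g\in\mathcal F$ with CMI at most $Ck$ such that*
$$\mathbb E\,(P+P_n)|\hat f-\hat g|\le Ck/n.$$

The threshold example is therefore typical. On average, one can change $O(k)$ training losses, and the loss on a set of probability $O(k/n)$, so that the whole function reveals only $O(k)$ nats about which points were used for training.

### 4.2 Chaining

Theorem 3 applies at each scale. In classification its additive terms can be absorbed, so that the whole chain can be made ghost-free. Let $\rho_n$ be the point mass at $\hat f$, and consider the averaged form of (1),
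$$\Gamma=\frac1{\sqrt n}\sum_{j\ge1}\sqrt{\mathbb EK_j\;\mathbb Ed_j^2}.$$

**Corollary 6** *Let $\mathcal F$ consist of $\{0,1\}$-valued functions. Assume that $\Gamma<\infty$ and $\mathbb E\,d_{2n}^2(\hat f,p_j(\hat f))\to0$. Then there are ghost-free $g_0,\dots,g_L\in\mathcal F$, conditionally independent given $S$, with $g_0$ non-random and $\mathcal I(g_l)\le C2^l$, such that*
$$\Gamma^\circ:=\sum_{l=1}^L\sqrt{\frac{2^l\,\mathbb E\,d_{2n}^2(g_l,g_{l-1})}n}+\mathbb E\,d_{2n}^2(\hat f,g_L)\le C\Big(\Gamma+\frac1n\Big).$$
*This chain yields the bound $\mathbb E(P-P_n)\hat f\le C\Gamma^\circ$.*

**Proof** Note that $\mathbb EK_j\ge1$ and $\mathbb EK_j\to\infty$. Put $j_0=0$. For $l\ge1$, let $j_l$ be the largest $j$ with $\mathbb EK_j\le2^l$, or $0$ if there is none. The numbers $\varepsilon_l=\sum_{j>j_l}(\mathbb Ed_j^2)^{1/2}$ are non-increasing, and the triangle inequality gives $\mathbb E\,d_{2n}^2(\hat f,p_{j_l}(\hat f))\le\varepsilon_l^2$. Since $j>j_l$ implies $2^l\le\mathbb EK_j$, exchanging the sums gives
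$$\sum_{l\ge0}2^{l/2}\varepsilon_l\le C\sqrt n\,\Gamma.$$

Let $L$ be the first $l$ with $\varepsilon_l^2\le2^l/n$. By (2) and Theorem 3, there are $g_l$ of the required kind with $\mathbb E\,d_{2n}^2(\hat f,g_l)\le C(\varepsilon_l^2+2^l/n)$. For $1\le l\le L$ we have $\varepsilon_{l-1}^2>2^{l-1}/n$, hence $\mathbb E\,d_{2n}^2(g_l,g_{l-1})\le C\varepsilon_{l-1}^2$. The sum in $\Gamma^\circ$ is thus at most $C\Gamma$. The remaining term is at most $C2^L/n$. This is $C/n$ if $L=0$, and at most $C2^{(L-1)/2}\varepsilon_{L-1}/\sqrt n\le C\Gamma$ otherwise.

For the last claim, apply (13) of Appendix B to each $g_l-g_{l-1}$, whose information is at most $C2^l$. Then use $\mathbb E(P_n'-P_n)g_0=0$ and $(P_n'-P_n)(\hat f-g_L)\le2d_{2n}^2(\hat f,g_L)$. ■

### 4.3 Averaging

Proposition 4(c) rules out an approximation of individual draws from a posterior. The averaged risks, however, depend only on the mean function $\bar f=\int f\,\rho_n(df)$, which is a deterministic estimator.

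**Corollary 7** *Suppose that $\mathbb EK_j\le k$ and $\mathbb E\rho_nd_{2n}^2(f,p_j(f))\le\varepsilon^2$ for some $j\ge1$. For every integer $N\ge1$, there is a ghost-free $[0,1]$-valued function $\hat g$ such that*
$$\mathcal I(\hat g)\le CNk\qquad\text{and}\qquad\mathbb E\,d_{2n}^2(\bar f,\hat g)\le C\Big(\varepsilon^2+\frac1N+\frac{Nk}n\Big).$$

**Proof** We use Maurey's sampling argument. Draw $f_1,\dots,f_N$ independently from $\rho_n$ and let $\tilde g=N^{-1}\sum_ap_j(f_a)|_{\mathbf Z}$. By (2) and subadditivity, $\mathcal I(\tilde g)\le Nk$. Also $\mathbb E\,d_{2n}^2(\bar f,\tilde g)\le2\varepsilon^2+2/N$. Apply Theorem 3 to the class of all measurable $[0,1]$-valued functions. ■

### 4.4 Data-independent Priors

The ghost sample cannot simply be dropped from the priors as well. Let $P$ be uniform on $[0,1]$, split into $N$ equal intervals. Take $N$ distinct Walsh functions $\chi_1,\dots,\chi_N$, and set $\hat f=(1+\chi_a)/2$ when $Z_1$ lies in the $a$-th interval. Then $\mathcal I(\hat f)\le\log2$.

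Any $\hat g$ with $\mathbb E\,d^2(\hat f,\hat g)\le1/64$ identifies $a$ with probability at least $7/8$. By Fano's inequality, its expected divergence to any fixed prior is at least $\frac78\log N-\log2$.

## 5. Conclusion and Perspectives

For deterministic estimators, the two uses of the ghost sample in PAC-Bayesian chaining have very different value. Using it in the priors can save an unbounded amount. Using it in the approximations saves only constant factors, down to squared error $k/n$. For randomized estimators, the second use can also reduce the information from order $n$ to zero.

Our comparisons hold in expectation, and we have not obtained versions in probability. We also leave open the best constant in front of $\varepsilon^2$ in Theorem 3, and whether Theorem 2 holds, with some constant, for statistics with values in an arbitrary metric space.

## Appendix A. Proofs of the Main Results

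The proof of Theorem 2 combines three ingredients:

1. a resampling kernel that moves the statistic little and is close in divergence to independent noise;
2. the linear reconstruction of Kesten and Stigum (1966), together with the decay of information on trees, in the spirit of Evans et al. (2000);
3. the link between hypercontractivity and contraction of information, due to Ahlswede and Gács (1976). On an arbitrary sample space we obtain this contraction from the global hypercontractivity of Keevash et al. (2019).

On a product probability space, $T_r$ denotes the kernel that keeps each coordinate with probability $r$ and otherwise redraws it. Thus $T_rT_{r'}=T_{rr'}$. We write $E_J$ for integration over the coordinates in $J$.

### A.1 Proof of Theorem 2

After three preparatory steps, we apply the tree construction twice. The first application replaces $\mathbf Z$ by a table with many columns and loses the factor 2. The second removes this table at almost no further cost in accuracy.

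#### A.1.1 Replicas

A *replica* of $X$ given $U$ is a variable $X^*$ such that $X$ and $X^*$ are conditionally independent and identically distributed given $U$. Let $\mu$ be the law of $X$, and let $M$ be the kernel from $X$ to $X^*$. This kernel is reversible, and $\langle F,MF\rangle=\mathbb E\|\mathbb E[F(X)\mid U]\|^2$. Hence $M$ is self-adjoint on $L_2(\mu;H)$ with spectrum in $[0,1]$. If $\nu$ is the spectral measure of $F$, then
$$\int(1-\lambda)\,d\nu(\lambda)=\tfrac12\mathbb E\|F(X)-F(X^*)\|^2=\mathbb E\big\|F(X)-\mathbb E[F(X)\mid U]\big\|^2.\tag{3}$$

For two kernels that are reversible with respect to $\mu$, put $K(M,T)=\int K(M(x,\cdot),T(x,\cdot))\,\mu(dx)$. This is the divergence between the corresponding laws of the pair. The chain rule and data processing give $K(M^t,T^t)\le tK(M,T)$.

#### A.1.2 Broadcasting on a Tree

**Lemma 8** *Let $(X,X^*)$ be a stationary pair whose kernel $M$ is reversible with spectrum in $[0,1]$, and let $b\ge2$ be an integer. Let $\Phi(V;X)\in[0,\Phi_0]$ be a functional of the law of $(V,X)$ such that:*

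- *it does not increase when $V$ is replaced by a function of $V$;*
- *it is subadditive over variables that are conditionally independent given $X$;*
- *whenever $V$ and $X$ are conditionally independent given $X^*$,*
$$\Phi(V;X)\le\frac1{2b}\Phi(V;X^*)+\kappa.$$

*Let $F$ have spectral measure $\nu$, and let $\theta\in(0,1)$ satisfy $b\theta^2>1$. Then for every integer $D\ge1$ there is a variable $G$ with $\Phi(G;X)\le2^{-D}\Phi_0+2b\kappa$ and*
$$\mathbb E\|F(X)-G\|^2\le\nu([0,\theta))+\frac1{b\theta^2-1}\int_{[\theta,1]}(1-\lambda^2)\,d\nu(\lambda).$$

**Proof** Place $X$ at the root of the $b$-ary tree. Given the state $X_v$ of a vertex, draw the states of its children independently from $M(X_v,\cdot)$.

Let $\phi_l$ be the value of $\Phi(\cdot\,;X)$ on the list of states of generation $l$. This list consists of $b$ blocks that are conditionally independent given $X$. Each block is generation $l-1$ of the tree rooted at a child. Therefore $\phi_l\le\phi_{l-1}/2+b\kappa$, and $\phi_D\le2^{-D}\Phi_0+2b\kappa$.

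By functional calculus, define
$$F_l=M^{-l}\mathbb 1_{[\theta,1]}(M)F,\qquad G_l=b^{-l}\sum_{|v|=l}F_l(X_v).$$
Since $MF_l=F_{l-1}$, the sequence $(G_l)$ is a martingale. The states of generation $l$ are independent given the earlier generations, so
$$\mathbb E\|G_l-G_{l-1}\|^2=b^{-l}\big(\|F_l\|^2-\|F_{l-1}\|^2\big)=\int_{[\theta,1]}\frac{1-\lambda^2}{(b\lambda^2)^l}\,d\nu(\lambda).$$
The variable $F(X)-G_0$ is a function of the root. It is thus orthogonal to these increments, and its squared norm is $\nu([0,\theta))$. Take $G=G_D$ and sum the geometric series. ■

#### A.1.3 Contraction of Information

We verify the third hypothesis of Lemma 8 for two functionals. Let $(X,X^*)$ have reversible kernel $M$, and let $V$ be conditionally independent of $X$ given $X^*$. Let $h(v,x)$ have bounded logarithm, with kernels acting on its second argument. The duality inequality (11), applied to $\frac12\log h$ given $(V,X^*)$, shows that for all $q>0$,
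$$\mathbb E\log h(V,X)\le\frac2q\,\mathbb E\log\big[(T\sqrt h)^q(V,X^*)\big]+2K(M,T).\tag{4}$$

**Lemma 9** *In this setting, let $X$ be uniform on $\{1,\dots,m\}^n$. If $q>2$ and $0\le r\le(qm)^{-1/2}$, then*
$$I(V;X)\le\frac2q\,I(V;X^*)+2K(M,T_r).$$

**Proof** The information $I(V;X)$ is the supremum of $\mathbb E\log h(V,X)$ over those $h$ for which every $h(v,\cdot)$ has mean at most 1. By Theorem 13, the map $h\mapsto(T_r\sqrt h)^q$ preserves this constraint. Now use (4). ■

On a general space we need a different class of test functions. Call a function $h$ on $\mathcal Z^n$ *spread* if its logarithm is bounded and $E_{J^c}h\le2^{|J|}$ everywhere, for all $J\subset\{1,\dots,n\}$.

**Lemma 10** *If $h$ is spread and $m$ is a power of 4, then $(T_{1/m}\sqrt h)^{2\sqrt m}$ is spread.*

**Proof** First let $m=4$ and $f=\sqrt h$. Fix $J$ and the coordinates $z_J$. For $A\subset J$, let $f_A$ be the function of the coordinates in $J^c$ obtained from $f$ by fixing $z_A$ and integrating over $J\setminus A$. Then
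$$(T_{1/4}f)(z_J,\cdot)=\sum_{A\subset J}(1/4)^{|A|}(3/4)^{|J\setminus A|}\,T_{1/4}f_A.$$
By Jensen's inequality, $f_A$ satisfies the hypothesis of Lemma 14 with $a=2^{|A|}$. Hence $\|T_{1/4}f_A\|_4\le2^{|A|/2}$, and the triangle inequality gives
$$E_{J^c}(T_{1/4}f)^4\le\Big(\frac{3+\sqrt2}4\Big)^{4|J|}\le2^{|J|}.$$

For general $m$, put $h_0=h$ and $h_{s+1}=(T_{1/4}\sqrt{h_s})^4$. Each $h_s$ is spread. By induction and Jensen's inequality, $h_s\ge(T_{4^{-s}}\sqrt h)^{2^{s+1}}$, so the latter function is spread too. ■

**Lemma 11** *Let $(S,S^*)$ have marginals $P^n$ and reversible kernel $M$. Let $V$ be conditionally independent of $S$ given $S^*$, and let $m$ be a power of 4. Then*
$$\mathcal I(V;S)\le\frac8{\sqrt m}\,\mathcal I(V;S^*)+2K(M,T_{1/m}).$$

**Proof** Let $\Psi(V;S)$ be the supremum of $\mathbb E\log h(V,S)$ over measurable $h$ with bounded logarithm such that every $h(v,\cdot)$ is spread. It is at most $n\log2$. By (4) and Lemma 10,
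$$\Psi(V;S)\le m^{-1/2}\Psi(V;S^*)+2K(M,T_{1/m}).$$
It therefore suffices to show that every ghost-free message satisfies
$$\mathcal I(V)\le\Psi(V;S)\le8\,\mathcal I(V).\tag{5}$$

For the first inequality, let $\rho(s)$ be the law of $V$ given $S=s$. Let $\Pi(s,s')$ be the average of this law over the $2^n$ swaps of $(s,s')$, and let $R(v,s,s')$ be a jointly measurable density of $\rho(s)$ with respect to $\Pi(s,s')$. Then $\mathcal I(V)=\mathbb E\log R(V,S,S')$. The average of $R$ over the swaps equals 1 outside a swap-invariant null set, on which we redefine $R=1$.

Put $\bar R(v,s)=\int R(v,s,s')P^n(ds')$. The integral defining $E_{J^c}\bar R$ is invariant under the $2^{n-|J|}$ swaps supported in $J^c$. The average of $R$ over these swaps is at most $2^{|J|}$, so $E_{J^c}\bar R\le2^{|J|}$. Hence $h=\gamma+(1-\gamma)\bar R$ is admissible for $0<\gamma<1$. As $S'$ is independent of $(V,S)$, Jensen's inequality gives $\mathbb E\log h(V,S)\ge\mathcal I(V)+\log(1-\gamma)$. Let $\gamma\to0$.

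For the second inequality, let $g(v,s)$ have bounded logarithm. Apply (11) to the law of $\tau$ given $(V,\mathbf Z)$, and then Jensen's inequality given $(V,S)$:
$$\mathbb E\log g(V,S)\le\mathcal I(V)+\mathbb E\log\Big[2^{-n}\sum_{\sigma\in\{1,2\}^n}g(V,\mathbf Z_\sigma)\Big]\le\mathcal I(V)+\mathbb E\log(T_{1/2}g)(V,S).$$
For an admissible $h$, use this with $g=\sqrt h$ and then with $g=T_{1/2}\sqrt h$. Together with Lemma 10, this gives
$$\tfrac12\mathbb E\log h(V,S)\le2\mathcal I(V)+\mathbb E\log(T_{1/4}\sqrt h)(V,S)\le2\mathcal I(V)+\tfrac14\Psi(V;S).$$
Taking the supremum over $h$ proves (5). ■

#### A.1.4 From Two Columns to Many

Write $\delta=\mathbb E\|F-\mathbb E[F\mid V,\mathbf Z]\|^2$. Choose successively $\alpha\in(0,1)$, a power $m$ of 4 and a positive integer $t$ such that
$$\frac2{(1-\alpha)^2}\le2+\eta,\qquad\sqrt m\ge\frac{48}{\alpha^2},\qquad\frac{(1+\alpha)^{2t}}{4m}\ge2t+1.\tag{6}$$
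These numbers depend only on $\eta$. Choose also $D$ with $2^{-D}n\log m\le k$.

Let $\mathbf Y$ be an $n\times m$ table of independent draws from $P$. In each row $i$, choose independently a uniform ordered pair $(w_{i1},w_{i2})$ of distinct columns, and realize $\mathbf Z$ as $\mathbf Z_{ij}=\mathbf Y_{i,w_{ij}}$. Draw $(\tau,V)$ from its conditional law given $\mathbf Z$, and put $u_i=w_{i,\tau_i}$. Then $u$ is uniform on $\{1,\dots,m\}^n$ and independent of $\mathbf Y$, and $S=\mathbf Y_u$.

Condition on $\mathbf Y=y$. Let $\tau^*$ be a replica of $\tau$ given $(w,V)$, and put $u_i^*=w_{i,\tau_i^*}$. Let $M_y$ be the kernel from $u$ to $u^*$, and let $\nu_y$ be the spectral measure of $u\mapsto F(y_u)$. Set
$$\delta_y=\int(1-\lambda)\,d\nu_y(\lambda),\qquad k_y=I(V;\tau\mid w,\mathbf Y=y).$$
The pair $(\tau,V)$ depends on $(\mathbf Y,w)$ only through $\mathbf Z$. Hence $\mathbb Ek_{\mathbf Y}\le k$ and, by (3), $\mathbb E\delta_{\mathbf Y}=\delta$.

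The divergence of the law of $(w,\tau,\tau^*)$ from the product of its marginals is $I(\tau;\tau^*\mid w,\mathbf Y=y)\le k_y$. Under this product law, $u_i^*$ equals $u_i$ with probability $1/2$ and is otherwise uniform on the other columns. This is the kernel $T_r$ with $r=(m-2)/(2m-2)\le1/2$. Consequently
$$K(M_y^t,T_{r^t})\le tk_y.$$

Take $q=4^t/m$, $b_1=q/4$ and $\theta=\lambda_0^t$, where $\lambda_0=(1+\alpha)/2$. By (6), $b_1\theta^2\ge2t+1$. In particular $b_1$ is a power of 4 larger than 1. Since $r^t\le2^{-t}=(qm)^{-1/2}$, Lemma 9 allows us to apply Lemma 8 to $M_y^t$, with mutual information as $\Phi$, $\Phi_0=n\log m$ and $\kappa=2tk_y$. The resulting squared error is at most
$$\nu_y([0,\lambda_0))+\int_{[\lambda_0,1]}\frac{1-\lambda^{2t}}{2t}\,d\nu_y(\lambda)\le\frac{\delta_y}{1-\lambda_0},$$
where we used $1-\lambda^{2t}\le2t(1-\lambda)$.

The construction is measurable in $y$, since it only involves Borel functions of the finite matrix $M_y$. Averaging over $y$, we obtain a variable $W$ with
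$$I(W;u\mid\mathbf Y)\le k_1:=(1+4b_1t)k,\qquad\mathbb E\|F(S)-W\|^2\le\frac{2\delta}{1-\alpha}.\tag{7}$$

#### A.1.5 Removing the Table

Now let $u^*$ be a replica of $u$ given $(\mathbf Y,W)$, and put $S^*=\mathbf Y_{u^*}$. Let $M$ be the kernel from $S$ to $S^*$, without conditioning on $\mathbf Y$, and let $\nu$ be the spectral measure of $F$. By (3) and (7),
$$\int(1-\lambda)\,d\nu(\lambda)\le\frac{2\delta}{1-\alpha}.$$
The divergence of the law of $(\mathbf Y,u,u^*)$ from the product of its marginals is $I(u;u^*\mid\mathbf Y)\le k_1$. Under the product law, the kernel from $S$ to $S^*$ is $T_{1/m}$. Hence $K(M,T_{1/m})\le k_1$.

By Lemma 11, we may apply Lemma 8 with $\Phi=\mathcal I$, $\Phi_0=n\log2$, $b=\sqrt m/16$, $\kappa=2k_1$ and $\theta=\alpha$. The tree is grown from $S$ with fresh randomness, so its output $G$ is ghost-free, and $\mathcal I(G)\le k+4bk_1=C_\eta k$. Since $b\theta^2\ge3$,
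$$\mathbb E\|F-G\|^2\le\nu([0,\alpha))+\int_{[\alpha,1]}\frac{1-\lambda^2}2\,d\nu(\lambda)\le\frac{2\delta}{(1-\alpha)^2}\le(2+\eta)\delta.$$

Finally, if $\mathcal I(V)=0$, the replica kernel of $S$ given $(V,\mathbf Z)$ is $T_{1/2}$. Its norm on centered functions is at most $1/2$, so (3) gives $\mathbb E\|F-\mathbb EF\|^2\le2\delta$. ■

### A.2 Proof of Theorem 3

#### A.2.1 From the Double Sample to the Population

Let $\tau^*$ be a replica of $\tau$ given $(\mathbf Z,\tilde g)$. Put $S^*=\mathbf Z_{\tau^*}$ and $\varphi=(\hat f_S-\hat f_{S^*})^2$. Both estimators are at mean squared distance at most $\varepsilon^2$ from $\tilde g$, so $\mathbb EP_{2n}\varphi\le4\varepsilon^2$.

Let $\mathbb Q$ be the law under which $\mathbf Z,\tau,\tau^*$ are independent with the same marginals. The true law has divergence $I(\tau;\tau^*\mid\mathbf Z)\le k$ from $\mathbb Q$. Let $B=\{i:\tau_i=\tau_i^*\}$. The entries $Z_i'$, $i\in B$, are used by neither sample. Under $\mathbb Q$, given $(\tau,\tau^*,S,S^*)$, they are therefore independent with law $P$.

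Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $Pe^{-\varphi}\le e^{-P\varphi/2}$, and thus
$$\mathbb E_{\mathbb Q}\exp\Big(\tfrac12|B|P\varphi-\sum_{i\in B}\varphi(Z_i')\Big)\le1.$$
Moreover $|B|$ is binomial under $\mathbb Q$, so
$$\mathbb E_{\mathbb Q}e^{(n/4-|B|)_+}\le1+\Big(e^{1/4}\,\frac{1+e^{-1}}2\Big)^n\le2.$$
By (11), these two bounds give $\mathbb E[|B|P\varphi]\le16n\varepsilon^2+2k$ and $\mathbb E(n/4-|B|)_+\le k+\log2\le2k$. As $\frac n4P\varphi\le|B|P\varphi+(n/4-|B|)_+$, identity (3) in $H=L_2(P)$ yields
$$\mathbb E\big\|\hat f-\mathbb E[\hat f\mid\tilde g,\mathbf Z]\big\|^2=\tfrac12\mathbb EP\varphi\le32\varepsilon^2+8k/n.\tag{8}$$

Apply Theorem 2 with $\eta=1$ to obtain $G\in L_2(P)$. Fix a $d$-dense sequence in $\mathcal F$, and let $\hat g$ be its first element with $d(\hat g,G)\le\inf_{f\in\mathcal F}d(f,G)+n^{-1/2}$. Then $\hat g$ is ghost-free, $\mathcal I(\hat g)\le Ck$, and $\hat g$ is non-random if $\mathcal I(\tilde g)=0$. From $d(\hat f,\hat g)\le2d(\hat f,G)+n^{-1/2}$ and (8), we get
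$$\mathbb E\,d^2(\hat f,\hat g)\le C(\varepsilon^2+k/n).\tag{9}$$

#### A.2.2 Back to the Training Sample

Draw $\hat g$ and $\tilde g$ independently given $(\mathbf Z,\tau)$. The table $\psi=(\tilde g-\hat g|_{\mathbf Z})^2$ has entries in $[0,1]$, and $\mathcal I(\psi)\le Ck$ by subadditivity. Since $S'$ is independent of $(\hat f,\hat g)$,
$$\mathbb EP_n'\psi\le2\,\mathbb E\,d_n'^2(\tilde g,\hat f)+2\,\mathbb E\,d^2(\hat f,\hat g)\le4\varepsilon^2+2\,\mathbb E\,d^2(\hat f,\hat g).$$
By (9) and (12), it follows that $\mathbb EP_n\psi\le C(\varepsilon^2+k/n)$. We conclude with $\mathbb E\,d_n^2(\hat f,\hat g)\le4\varepsilon^2+2\,\mathbb EP_n\psi$. ■

### A.3 Proof of Proposition 4

**Part (a).** Let $s(z)=1$ if $z>1/2$ and $s(z)=-1$ otherwise. Put $\xi=(s(Z_i))_{i\le n}$ and $F=\xi/\sqrt n\in\mathbb R^n$. The $i$-th coordinate of $F-\mathbb E[F\mid\mathbf Z]$ is $(s(Z_i)-s(Z_i'))/(2\sqrt n)$, which gives the value $1/2$.

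Let $G$ be ghost-free. We may assume it is square integrable. Then $\mathbb E[G_is(Z_i')]=0$. Lemma 12, with $\psi_{ij}=G_is(\mathbf Z_{ij})$ and $\lambda=\sqrt n/4$, gives $\frac n4\mathbb E\langle F,G\rangle\le\mathcal I(G)+\frac n8\mathbb E\|G\|^2$. Since $\|F\|=1$, this rearranges to
$$\mathbb E\|F-G\|^2\ge1-8\,\mathcal I(G)/n.\tag{10}$$

**A decoding argument.** Suppose that an estimator $f$ determines $\xi$ and takes finitely many values, at pairwise squared distances at least $\Delta$. Let $\hat g$ be ghost-free with $\mathbb E\,d^2(f,\hat g)\le\Delta/32$. The value nearest to $\hat g$ can differ from $f$ only if $d^2(f,\hat g)\ge\Delta/4$, which has probability at most $1/8$. Decoding $\xi$ from this value gives a function $G$ of $\hat g$ with $\mathbb E\|F-G\|^2\le1/2$. By (10), $\mathcal I(\hat g)\ge n/16$.

**Part (b).** Index $2^n$ distinct Walsh functions by the values of $\xi$. Let $a=k/(2n)$, and put $\hat f(z)=(1+\chi_\xi(z/a))/2$ for $z<a$ and $\hat f(z)=0$ otherwise. If $N$ entries of $\mathbf Z$ lie in $[0,a)$, then $\hat f|_{\mathbf Z}$ takes at most $2^N$ values given $\mathbf Z$. Hence $\mathcal I(\hat f|_{\mathbf Z})\le\mathbb EN=k$. The decoding argument applies with $\Delta=a/2$.

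**Part (c).** We hide $\xi$ in a random polynomial, as in the secret sharing scheme of Shamir (1979). Let $\mathbb F$ be a finite field of characteristic 2 with at least $6n$ elements, and let $\ell:\mathbb F\to\mathbb F_2$ be a nonzero linear form. Split $[0,1]$ into equal intervals indexed by $(x,y)\in\mathbb F^2$. Draw $\omega_0,\dots,\omega_{2n-1}$ independently and uniformly from $\mathbb F$, and put
$$Q(x)=\sum_{j=0}^{2n-1}\omega_jx^j+\sum_{i:\,\xi_i=1}x^{2n-1+i},\qquad f(x,y)=\ell(yQ(x))\in\{0,1\}.$$
At any $2n$ or fewer distinct points, the values of $Q$ are independent and uniform, whatever $\xi$ is. Thus $f|_{\mathbf Z}$ is independent of $\tau$ given $\mathbf Z$.

Two distinct polynomials of degree less than $3n$ differ at half of the points $x$ at least. At each such $x$, the corresponding functions differ for half of the values of $y$. The decoding argument applies with $\Delta=1/4$. ■

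## Appendix B. Additional Material

### B.1 Information Inequalities

We use the classical duality inequality
$$\rho h\le K(\rho,\pi)+\log\pi e^h.\tag{11}$$
We also use the following standard facts.

- $\mathcal I(V)$ is the expected divergence of the law of $\tau$ given $(V,\mathbf Z)$ from the uniform law. In particular it is at most $n\log2$.
- Any function of $(V,\mathbf Z)$ has information at most $\mathcal I(V)$.
- Information is subadditive over messages that are conditionally independent given $(\mathbf Z,\tau)$.

The next lemma is the usual symmetrization estimate (compare Audibert and Bousquet, 2007, Lemma 9).

**Lemma 12** *Let $\psi$ be a square integrable message with values in $\mathbb R^{n\times2}$, and let $\Delta_i=\psi_{i,\tau_i}-\psi_{i,3-\tau_i}$. For every real $\lambda$,*
$$\lambda\,\mathbb E\sum_i\Delta_i\le\mathcal I(\psi)+\frac{\lambda^2}2\,\mathbb E\sum_i\Delta_i^2.$$

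**Proof** Given $(\psi,\mathbf Z)$, the numbers $\Delta_i^2$ do not depend on $\tau$. Apply (11) with the uniform law as $\pi$, and use $\cosh x\le e^{x^2/2}$. ■

If the entries of $\psi$ lie in $[0,1]$, then $\Delta_i^2\le\psi_{i1}+\psi_{i2}$, and $\lambda=1$ gives
$$\mathbb EP_n\psi\le3\,\mathbb EP_n'\psi+2\,\mathcal I(\psi)/n.\tag{12}$$
In general $\sum_i\Delta_i^2\le4nP_{2n}\psi^2$, and optimizing $\lambda$ gives
$$|\mathbb E(P_n'-P_n)\psi|\le\sqrt{8\,\mathcal I(\psi)\,\mathbb EP_{2n}\psi^2/n}.\tag{13}$$

### B.2 Hypercontractive Inequalities

**Theorem 13 (O'Donnell, 2014, Chapter 10, General Hypercontractivity Theorem)** *Under the uniform law on $\{1,\dots,m\}^n$, one has $\|T_rf\|_q\le\|f\|_2$ whenever $q>2$ and $0\le r\le(q-1)^{-1/2}m^{1/q-1/2}$. In particular this holds for $0\le r\le(qm)^{-1/2}$.*

The last lemma is a case of global hypercontractivity (Keevash et al., 2019; Keller et al., 2023). We give a proof along the lines of those papers, in order to have an explicit noise rate on an arbitrary space.

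**Lemma 14** *Let $f$ be bounded on $\mathcal Z^n$. If $E_{J^c}f^2\le a2^{|J|}$ everywhere for all $J$, then $\|T_{1/4}f\|_4^4\le a^2$.*

**Proof** First consider a function $x+g(z)$ of one variable, with values in a Hilbert space and $Pg=0$. Expand the fourth power of the norm, and use the Cauchy-Schwarz inequality and $4r^3\|x\|\|g\|^3\le2r^2\|x\|^2\|g\|^2+2r^4\|g\|^4$. This gives
$$P\|x+rg\|^4\le\big(\|x\|^2+4r^2P\|g\|^2\big)^2+3r^4P\|g\|^4.\tag{14}$$

Take $r=1/4$ and $c=3/256$. Let $R_J$ act as $\mathrm{Id}-E_{\{i\}}$ on each coordinate $i\in J$ and as $T_{1/2}$ on the others. We claim that
$$\|T_{1/4}f\|_4^4\le\sum_Jc^{|J|}E_J\Big[\big(E_{J^c}(R_Jf)^2\big)^2\Big].\tag{15}$$
This follows by induction on $n$. Apply the noise in the last variable, use the induction hypothesis in the other variables, and integrate over $z_n$. For each $J\subset\{1,\dots,n-1\}$ and fixed $z_J$, apply (14) in the variable $z_n$, the Hilbert space being $L_2$ of the remaining variables. The two resulting terms are those indexed by $J$ and $J\cup\{n\}$ in (15).

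Next, expand $\prod_{i\in J}(\mathrm{Id}-E_{\{i\}})$. Jensen's inequality and the hypothesis give
$$\big(E_{J^c}(R_Jf)^2\big)^{1/2}\le\sum_{A\subset J}\sqrt{a2^{|A|}}=\sqrt a\,(1+\sqrt2)^{|J|}\le\sqrt{a6^{|J|}}.$$
Let $f=\sum_Af^A$ be the orthogonal Hoeffding decomposition, so that $R_Jf^A=\mathbb 1_{J\subset A}2^{-|A\setminus J|}f^A$. The right-hand side of (15) is then at most
$$a\sum_J(6c)^{|J|}\|R_Jf\|_2^2=a\sum_A\big(6c+\tfrac14\big)^{|A|}\|f^A\|_2^2\le a\|f\|_2^2\le a^2.\qquad■$$
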